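# EXACT RATES FOR SURFACE AREA ESTIMATION WITH INNER AND OUTER r-CONVEX HULLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pateiro-López and Rodríguez-Casal (2008) estimate the surface area of a body $G\subset\mathbb R^d$, under a two-sided rolling condition, from the $\varepsilon$-neighborhoods of the $r$-convex hulls of an inner and an outer uniform sample. They bound the error at the best $\varepsilon$ by $O((\log n/n)^{1/(d+1)})$. We find the exact almost sure behavior of this error, optimized over small $\varepsilon$, for every body in their class. It is governed by the position and the sign of the first nonzero curvature term in Weyl's tube formula, and we construct bodies realizing every case. For $d\ge3$ the slowest rate is $n^{-4/(3(d+1))}$. In $\mathbb R^3$, with $r$ smaller than the rolling radius, the best root mean squared error has order $n^{-7/12}$, $n^{-1/2}$, or $n^{-1/3}$, according as the Euler characteristic of $G$ is positive, zero, or negative.

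*Keywords:* Minkowski content; $r$-convex hull; tube formula; Euler characteristic; lower bound

*2020 Mathematics Subject Classification:* Primary 62G20; Secondary 60D05

## 1. Introduction

This work determines how far the convergence rate of Pateiro-López and Rodríguez-Casal [10] can be improved for their estimator of surface area. The data are $n$ uniform points in a cube, each labelled as inside or outside a body $G$. Cuevas, Fraiman, and Rodríguez-Casal [6] proposed to estimate the volume of the tube of radius $\varepsilon$ around $\partial G$ and to divide it by $2\varepsilon$, and obtained the rate $n^{-1/(2d)}$. In [10] the two samples are first replaced by their $r$-convex hulls. The error at the best $\varepsilon$ is then $O((\log n/n)^{1/(d+1)})$ almost surely. The same exponent is obtained for a related estimator in [11].

Later work gave better upper bounds for other estimators. The rate $(\log n/n)^{2/(d+1)}$ holds for the perimeter of the planar $\alpha$-shape [2] and, for smoother bodies, for the boundary measure of the $r$-convex hull [1]. Graph cuts are analyzed in [9], and polynomial fits to the volume of parallel sets in [5] and [7]. We know of no lower bound for the estimator of [10].

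We show that this estimator has no single rate. The hulls always underestimate the tube, whereas curvature can bias the tube volume in either direction. The two errors may therefore add or cancel. In $\mathbb R^3$ the outcome is decided by topology, so that a ball, a solid torus, and a solid double torus have three different exponents. Our lower bounds concern the estimator of [10] and other estimators that approximate the tube from inside. They hold for individual bodies and are not minimax bounds over all estimators.

Section 2 classifies bodies by their tube formula, and Section 3 recalls the estimator. The results are stated and proved in Section 4.

## 2. Notation and previous concepts

Let $d\ge2$, $m=d-1$, and $\ell=\lfloor m/2\rfloor$. We write $\mu$ for Lebesgue measure, $\sigma$ for $m$-dimensional Hausdorff measure, and $\omega_d$ for the volume of the unit ball. Closed and open balls are $B(x,s)$ and $\mathring B(x,s)$, and $B(F,\varepsilon)=\{z:d(z,F)\le\varepsilon\}$. The $r$-convex hull $C_r(F)$ is the complement of the union of the open balls of radius $r$ that miss $F$.

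Let $\mathcal G_r$ be the class studied in [10]. It consists of the nonempty compact sets $G\subset(0,1)^d$ such that a ball of radius $r$ rolls freely in both $G$ and $G^*=\overline{G^c}$. By [14], these two sets are $r$-convex, and $T=\partial G$ is a $C^1$ hypersurface whose outer unit normal $\eta$ is $1/r$-Lipschitz. For $x\in T$, the ball $\mathring B(x+r\eta(x),r)$ misses $G$ and the ball $\mathring B(x-r\eta(x),r)$ misses $G^*$. By *coordinates at $x$* we mean coordinates $z=(\bar z,z_d)$ with origin $x$ and last axis $\eta(x)$.

The principal curvatures $\kappa_1,\dots,\kappa_m\in[-1/r,1/r]$ are the eigenvalues of $D\eta$, which exists $\sigma$-almost everywhere. The map $(x,t)\mapsto x+t\eta(x)$ is injective on $T\times(-r,r)$, with Jacobian
$$J(x,t)=\prod_i(1+t\kappa_i(x)).$$
For $|t|\le r/2$, this Jacobian lies in $[2^{-m},2^m]$ and is uniformly Lipschitz in $t$. Integration gives the tube formula [15], [8]:
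$$\frac{\mu(B(T,\varepsilon))}{2\varepsilon}=L_0+W(\varepsilon),\qquad W(\varepsilon)=\sum_{k=1}^{\ell}w_k\varepsilon^{2k},\qquad w_k=\frac1{2k+1}\int_TS_{2k}\,d\sigma, \tag{1}$$
for $0<\varepsilon<r$. Here $L_0=\sigma(T)$ is the surface area and $S_j$ is the $j$th elementary symmetric polynomial of the $\kappa_i$. When $d$ is odd, the Gauss–Bonnet theorem [8, Theorem 5.19] gives
$$w_\ell=\omega_d\,\chi(G), \tag{2}$$
where $\chi$ is the Euler characteristic.

We call $G$ *flat* if $W\equiv0$. Otherwise $G$ has *type* $(k,+)$ or $(k,-)$, according to the sign of the first nonzero coefficient $w_k$. Every planar body in $\mathcal G_r$ is flat.

## 3. The sampling model and the estimator

Let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]^d$. Among the first $n$ points, let $\mathcal X_n$ be those in $G$ and $\mathcal Y_n$ the others. Put $G_n=C_r(\mathcal X_n)\subset G$ and $R_n=C_r(\mathcal Y_n)\subset G^*$. The estimator of [10] is
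$$L_n(\varepsilon)=\frac{\mu(T_n(\varepsilon))}{2\varepsilon},\qquad T_n(\varepsilon)=B(G_n,\varepsilon)\cap B(R_n,\varepsilon)\subset B(T,\varepsilon).$$
With $V_n(\varepsilon)=\mu(B(T,\varepsilon)\setminus T_n(\varepsilon))$, formula (1) gives
$$L_n(\varepsilon)-L_0=W(\varepsilon)-\frac{V_n(\varepsilon)}{2\varepsilon}. \tag{3}$$

Fix $\varepsilon_0\in(0,r/2]$. Unless $G$ is flat, we require that $W$ have no zero in $(0,\varepsilon_0]$. Every small $\varepsilon_0$ qualifies, so all sequences $\varepsilon_n\to0$ are covered. For $d\le4$ the requirement is automatic. Define the best error and the best risk by
$$\mathcal E_n=\inf_{0<\varepsilon\le\varepsilon_0}|L_n(\varepsilon)-L_0|,\qquad \mathcal R_n=\inf_{0<\varepsilon\le\varepsilon_0}\big(\mathrm E(L_n(\varepsilon)-L_0)^2\big)^{1/2}.$$

Throughout,
$$h=n^{-1/(d+1)},\qquad \delta=h^2.$$
The positive constants $c,C$ may depend on $G$, $r$, and $\varepsilon_0$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if eventually $c\le a_n/b_n\le C$.

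## 4. Theoretical results

Consider the convex hull of a unit-intensity Poisson process in $\{(X,Y)\in\mathbb R^m\times\mathbb R:Y>\|X\|^2/2\}$. Let $c_d$ be the expected height of its lower boundary above $X=0$, and put
$$A=c_d\int_T\Big[\prod_i(r^{-1}+\kappa_i)^{1/(d+1)}+\prod_i(r^{-1}-\kappa_i)^{1/(d+1)}\Big]d\sigma.$$
We will see that $0<A<\infty$.

**Theorem 1.** *Let $G\in\mathcal G_r$. The following hold, with probability 1 where $\mathcal E_n$ is concerned.*

(i) *If $G$ has type $(k,-)$, then*
$$\mathcal E_n\sim\mathcal R_n\sim(2k+1)\,|w_k|^{\frac1{2k+1}}\Big(\frac A{4k}\Big)^{\frac{2k}{2k+1}}\;n^{-\frac{4k}{(2k+1)(d+1)}}.$$

(ii) *If $G$ is flat, then $\mathcal E_n\sim\mathcal R_n\sim a_0\,n^{-2/(d+1)}$, where $a_0=\min_{0<\varepsilon\le\varepsilon_0}A(\varepsilon)/(2\varepsilon)>0$ and $A(\cdot)$ is defined in (8).*

(iii) *If $G$ has type $(k,+)$, then $\mathcal E_n=0$ for all large $n$. If moreover $G\in\mathcal G_{r'}$ for some $r'>r$, then*
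$$\mathcal R_n\asymp n^{-\frac{d+3}{2(d+1)}+\frac2{(2k+1)(d+1)}}.$$

Together with (2), this gives the following.

**Corollary 1.** *Let $d=3$ and $G\in\mathcal G_{r'}$ with $r'>r$. Then*
$$\mathcal R_n\asymp\begin{cases}n^{-7/12}&\text{if }\chi(G)>0,\\ n^{-1/2}&\text{if }\chi(G)=0,\\ n^{-1/3}&\text{if }\chi(G)<0.\end{cases}$$

**Remark 1.** By (3) and Proposition 1 below, the single choice $\varepsilon_n=n^{-2/(3(d+1))}$ gives an almost sure error $O(n^{-4/(3(d+1))})$ for every $G\in\mathcal G_r$. The exponent of [10] can thus be multiplied by $4/3$. For type $(1,-)$, no choice of $\varepsilon\le\varepsilon_0$ gives more. The fast rates in (iii) come from a cancellation in (3), at a radius that depends on $G$.

Every case of Theorem 1 occurs.

**Theorem 2.** *Let $d\ge3$. For all sufficiently small $r$, the class $\mathcal G_r$ contains a flat body and bodies of types $(k,+)$ and $(k,-)$ for every $1\le k\le\ell$.*

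The lower bounds in (i) and (ii) cannot be avoided by a better inner approximation. Call a data-dependent Borel set $\hat T_n$ an *inner estimate at radius $\varepsilon$* if $\hat T_n\subset B(\partial G',\varepsilon)$ for every $G'\in\mathcal G_r$ that agrees with the observed labels. The set $T_n(\varepsilon)$ is an example.

**Theorem 3.** *Let $G\in\mathcal G_{r'}$, with $r'>r$, have type $(k,-)$. There is $c>0$ such that, with probability 1, for all large $n$,*
$$L_0-\frac{\mu(\hat T_n)}{2\varepsilon}\ge c\,n^{-\frac{4k}{(2k+1)(d+1)}}$$
*simultaneously for all $\varepsilon\in(0,\varepsilon_0]$ and all inner estimates $\hat T_n$ at radius $\varepsilon$. If $G\in\mathcal G_{r'}$ is flat, the same holds with right-hand side $c\,n^{-2/(d+1)}$.*

Remark 2 of [10] asks for a data-driven radius. The next result gives one whose error is asymptotically equivalent to $\mathcal E_n$ in cases (i) and (ii).

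**Theorem 4.** *There is a radius $\hat\varepsilon_n\in(0,\varepsilon_0]$, depending only on the data, $r$, and $\varepsilon_0$, such that for every $G\in\mathcal G_r$, with probability 1,*
$$|L_n(\hat\varepsilon_n)-L_0|\le\mathcal E_n+o(n^{-2/(d+1)}).$$

### 4.1. Proof of Theorem 1

Two propositions are needed. Proposition 1 is a strong law for $V_n(\varepsilon)$, uniform in $\varepsilon$. Proposition 2 gives the order of its variance. Several ideas come from the theory of random polytopes: a pointwise limit followed by domination [13], the parabolic scaling limit [4], and the Efron–Stein inequality [12].

Lemmas 1–4 are stated for $G$ and $\mathcal X_n$. They use uniformity of the sample only near $T$, so they hold equally for $G^*$ and $\mathcal Y_n$, with $-\eta$ and $-\kappa_i$ in place of $\eta$ and $\kappa_i$.

**Proposition 1.** *Let $G\in\mathcal G_r$. There is a continuous positive function $A(\cdot)$ on $[0,r/2]$, with $A(0)=A$, such that the following hold.*

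(i) *The sequence $\sup_{0<\varepsilon\le r/2}V_n(\varepsilon)/\delta$ is bounded in $L^p$ for every $p<\infty$.*

(ii) *With probability 1, $V_n(\varepsilon_n)/\delta\to A(\varepsilon)$ for all sequences $\varepsilon_n\in(0,r/2]$ with $\varepsilon_n\to\varepsilon$ and $\varepsilon_n/\delta\to\infty$.*

(iii) *With probability 1, for large $n$, $V_n(\varepsilon)\ge c(\varepsilon\wedge\delta)$ for all $\varepsilon\in(0,r/2]$. The same bound holds for $\mathrm EV_n(\varepsilon)$.*

*Proof.* We measure how far a tangent ball can be pushed into $G$ before it touches the hull. For $x\in T$, $0\le\varepsilon\le r/2$, and $F\subset G$, put
$$u^\varepsilon(x;F)=r\wedge\inf\{t\ge0:B(x+(\varepsilon-t)\eta(x),\varepsilon)\cap C_r(F)\ne\varnothing\}.$$
This is nonincreasing in $\varepsilon$ and in $F$. Write $u_n^\varepsilon(x)=u^\varepsilon(x;\mathcal X_n)$, and let $v_n^\varepsilon(x)$ be its counterpart for $G^*$.

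**Lemma 1.** *Let $\varepsilon>0$ and $I=\{t\in[0,2\varepsilon]:x+(\varepsilon-t)\eta(x)\notin B(G_n,\varepsilon)\}$. Then*
$$[0,u_n^\varepsilon(x)\wedge\varepsilon)\subset I\subset[0,u_n^0(x)].$$
*If $u_n^0(x)\le\varepsilon/2$, then $I\subset[0,u_n^\varepsilon(x)]$.*

*Proof.* The first inclusion follows from the definition. The second holds because $x-u_n^0\eta(x)\in G_n$ when $u_n^0<r$.

For the last claim, let $u=u_n^\varepsilon(x)\le\varepsilon/2$ and take $g\in G_n\cap B(x+(\varepsilon-u)\eta(x),\varepsilon)$. In coordinates at $x$,
$$2rg_d\le\|g\|^2\le2(\varepsilon-u)g_d+2\varepsilon u.$$
Hence $g_d\le u\le\varepsilon/2$. The distance from $g$ to $x+(\varepsilon-t)\eta(x)$ therefore decreases for $t\in[u,\varepsilon/2]$, and none of these $t$ belongs to $I$. ∎

The next lemma uses unavoidable families of sets, as in [3].

**Lemma 2.** *There is $t_0>0$ such that $\mathrm P(u_n^0(x)>t)\le2^d\exp(-cnt^{(d+1)/2})$ for all $x\in T$ and $0<t\le t_0$. In particular, each moment of $u_n^0(x)/\delta$ is bounded uniformly in $n$ and $x$.*

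*Proof.* If $z\notin C_r(F)$, there is a unit vector $\nu$ such that
$$2r\langle g-z,\nu\rangle\le\|g-z\|^2\qquad\text{for all }g\in F\cap B(z,r/2). \tag{4}$$
Indeed, $F$ misses a ball $\mathring B(z+s\nu,r)$ with $0\le s<r$. For $w=g-z$ this gives
$$\|w\|^2\ge2r\langle w,\nu\rangle+(r-s)(r+s-2\langle w,\nu\rangle),$$
and the last term is nonnegative.

Use coordinates at $x$, and let $z=x-t\eta(x)$. For $\theta\in\{-1,1\}^d$ put
$$D_\theta=\{z+w:\ \theta_iw_i\ge t/4\text{ for all }i,\ |w_d|\le t/2,\ \|w\|^2<rt/2\}.$$
The squared distance from a point of $D_\theta$ to $x-r\eta(x)$ is at most $(r-t)^2+(r-t)t+rt/2<r^2$. For small $t$, therefore, $D_\theta\subset G\cap B(x,C\sqrt t)$ and $\mu(D_\theta)\ge ct^{(d+1)/2}$.

If $\theta$ matches the signs of $\nu$, every $g\in D_\theta$ has $\langle g-z,\nu\rangle\ge t/4$ and violates (4). Thus $z\in C_r(F)$ whenever $F$ meets every $D_\theta$. A union bound gives the tail estimate. The moment bounds follow, since $u_n^0\le r$. ∎

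We now define the local limit. Let $\eta$ be differentiable at $x$, and put
$$\kappa=D\eta(x),\qquad Q=r^{-1}\mathrm{Id}+\kappa,\qquad q(X)=\tfrac12\langle QX,X\rangle,\qquad \beta=\frac{r\varepsilon}{2(r-\varepsilon)}.$$
Let $\Pi_0$ be a unit-intensity Poisson process on $\mathbb R^m\times\mathbb R$, and let $\Pi=\Pi_0\cap\{Y>q(X)\}$. Almost surely $\Pi$ has arbitrarily high points above every nonempty open subset of $\mathbb R^m$. Define
$$H_x^\varepsilon=\sup\{a-\beta\|p\|^2:\ a\in\mathbb R,\ p\in\mathbb R^m,\ Y\ge a+\langle p,X\rangle\text{ for all }(X,Y)\in\Pi\}.$$
This is finite and nonnegative. As a function of $\beta\ge0$ it is convex, lower semicontinuous, and nonincreasing, and hence continuous.

If $Q$ is nonsingular, a volume-preserving linear change of variables shows that $H_x^0$ is distributed as $(\det Q)^{1/(d+1)}$ times the variable defining $c_d$. Also, $\{q(X)<Y<M\}$ has finite volume, so
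$$\mathrm P(H_x^{r/2}\ge M)>0\qquad\text{for every }M. \tag{5}$$
If $Q$ is singular, comparison with $Q+s\,\mathrm{Id}$ as $s\downarrow0$ gives $H_x^\varepsilon=0$.

The matrix $Q$ is nonsingular on a set of positive $\sigma$-measure. Indeed, the Lipschitz map $\eta$ sends $T\cap\partial\operatorname{conv}G$ onto the sphere, and $\kappa\ge0$ almost everywhere on this set.

For the next lemma, replace $\mathcal X_n$ by a Poisson process $\mathcal X$ of intensity $\lambda$ on $G$, with $h=\lambda^{-1/(d+1)}$ and $\delta=h^2$. Put
$$u_+^\varepsilon(x)=u^\varepsilon\big(x;\mathcal X\cap B(x,\sqrt h)\big),\qquad u_-^\varepsilon(x)=u^\varepsilon\big(x;\mathcal X\cup(G\setminus B(x,\sqrt h))\big).$$
Both depend only on the sample in $B(x,\sqrt h)$, and $u_-^\varepsilon\le u^\varepsilon(\cdot\,;\mathcal X)\le u_+^\varepsilon$. The proof of Lemma 2 applies to $u_+^0$ for $t\le ch$, where the bound reaches $2^d\exp(-c\sqrt\lambda)$. Hence each moment of $u_\pm^\varepsilon(x)/\delta$ is uniformly bounded.

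**Lemma 3.** *If $\eta$ is differentiable at $x$, both $u_+^\varepsilon(x)/\delta$ and $u_-^\varepsilon(x)/\delta$ converge in distribution to $H_x^\varepsilon$ as $\lambda\to\infty$.*

*Proof.* In coordinates at $x$, the set $G$ is locally $\{z_d\le-\frac12\langle\kappa\bar z,\bar z\rangle+o(\|\bar z\|^2)\}$. Write
$$U=Y-\frac{\|X\|^2}{2r},\qquad \Phi(X,Y)=(hX,-\delta U).$$
The Jacobian of $\Phi$ has modulus $1/\lambda$, so we may take $\mathcal X=\Phi(\Pi_0)\cap G$. For small $h$, a fixed point of $\Pi$ is mapped into $G$, and a fixed point of $\Pi_0\setminus\Pi$ is mapped outside $G$. We prove almost sure convergence under this coupling.

*Upper bound.* Let $(X,Y)$ be interior to $\operatorname{conv}\Pi$. We claim that $\Phi(X,Y)\in C_r(\mathcal X\cap B(x,\sqrt h))$ for small $h$.

Choose finitely many $(X_j,Y_j)\in\Pi$ whose convex hull has $(X,Y)$ in its interior. For each orthant, include a point with $X_j-X$ in that orthant and $U_j-U>\|X_j-X\|^2/(2r)$. If the claim fails along a sequence $h\to0$, then (4) gives unit vectors $\nu=(hp,\nu_d)$ with
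$$\langle X_j-X,p\rangle-(U_j-U)\nu_d\le\frac{\|X_j-X\|^2}{2r}+O(\delta)\qquad\text{for all }j.$$
The vectors $p$ are bounded, because $X$ is interior to the convex hull of the $X_j$. Along a subsequence, $p$ converges and $\nu_d\to\pm1$. The limit $-1$ is excluded by the point chosen in the orthant of the limiting $p$. The limit $+1$ gives $Y_j-Y\ge\langle X_j-X,p+X/r\rangle$ for all $j$, which is impossible at an interior point. The claim follows.

Now let $t>H_x^\varepsilon$. Consider the convex set $\{Y\le t-\|X\|^2/(4\beta)\}$, understood as $\{0\}\times(-\infty,t]$ if $\beta=0$. It meets the interior of $\operatorname{conv}\Pi$. Otherwise a separating hyperplane would have the form $Y=a+\langle p,X\rangle$, with $\Pi$ above it and $a\ge t+\beta\|p\|^2$, contradicting $t>H_x^\varepsilon$.

If $\varepsilon=0$, the claim now gives $u_+^0\le t\delta$ for small $h$. If $\varepsilon>0$, the identity $1/(4\beta)=1/(2\varepsilon)-1/(2r)$ gives an interior point with $U+\|X\|^2/(2\varepsilon)<t$. For this point,
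$$\|\Phi(X,Y)-(0,\varepsilon-t\delta)\|^2=\varepsilon^2+\delta\big(\|X\|^2-2\varepsilon(t-U)\big)+O(\delta^2)<\varepsilon^2$$
for small $h$. Again $u_+^\varepsilon\le t\delta$.

*Lower bound.* We may assume that $Q$ is nonsingular. Let $0<t<H_x^\varepsilon$. Choose $(a,p)$ with $a-\beta\|p\|^2>t$ and with $\Pi$ strictly above $Y=a+\langle p,X\rangle$. Put $X_0=Q^{-1}p$ and $b=a+q(X_0)>0$. Let $x_h$ be the point of $T$ near $x$ with $\bar x_h=hX_0$, and let
$$y=x_h+(r-b\delta)\eta(x_h).$$
Since $\eta(x_h)=\big(h\kappa X_0+o(h),\,1-\frac12\delta\|\kappa X_0\|^2+o(\delta)\big)$, we have
$$y=\big(hrp+o(h),\ r-\delta(a+\tfrac r2\|p\|^2)+o(\delta)\big).$$
Therefore, for fixed $(X,Y)$, and uniformly for $s\in[0,t]$,
$$\|\Phi(X,Y)-y\|^2=r^2+2r\delta\,(Y-a-\langle p,X\rangle)+o(\delta), \tag{6}$$
$$\|(0,\varepsilon-s\delta)-y\|^2=(r-\varepsilon)^2-2(r-\varepsilon)\delta\,(a-\beta\|p\|^2-s)+o(\delta). \tag{7}$$

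We next show that $G\cap\mathring B(y,r)$ shrinks to $x$. This needs an argument because $r$ may equal the rolling radius. A point $z$ of this set lies outside $\mathring B(y+b\delta\eta(x_h),r)$, so $\langle z-y,\eta(x_h)\rangle<b\delta/2$. Any limit $z^*$ of such points thus lies in $G\cap\partial B(x+r\eta(x),r)$ and has $z_d^*\le r$.

The function $x'\mapsto\|x'+r\eta(x')-z^*\|^2$ on $T$ is at least $r^2$, with equality at $x$. Differentiating at $x$ shows that $x+r\eta(x)-z^*$ is orthogonal to the range of $Q$, which is the whole tangent space. Since $z_d^*\le r$, it follows that $z^*=x$.

Points of $\mathring B(y,r)$ satisfy
$$z_d\ge y_d-r+\frac{\|\bar z-\bar y\|^2}{2r}\ge\frac{\|\bar z\|^2}{2r}-O(h\|\bar z\|+\delta).$$
On $G\cap\mathring B(y,r)$, the local description of $G$ then gives $q(\bar z)\le o(\|\bar z\|^2)+O(h\|\bar z\|+\delta)$. Thus $\bar z=O(h)$ and $z_d=O(\delta)$.

So $G\cap\mathring B(y,r)$ lies in the image under $\Phi$ of a fixed bounded set. That set contains finitely many points of $\Pi_0$. By (6), for small $h$, the ball $\mathring B(y,r)$ misses both $\mathcal X$ and $G\setminus B(x,\sqrt h)$. By (7), it contains $B((0,\varepsilon-s\delta),\varepsilon)$ for all $s\in[0,t]$. Hence $u_-^\varepsilon\ge t\delta$. ∎

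**Lemma 4.** *For bounded measurable $f\ge0$, $\varepsilon\in[0,r/2]$, and $M\in(0,\infty]$, with probability 1,*
$$\int_Tf\,\Big(\frac{u_n^\varepsilon}{\delta}\wedge M\Big)d\sigma\longrightarrow\int_Tf(x)\,\mathrm E(H_x^\varepsilon\wedge M)\,d\sigma(x).$$

*Proof.* First put $u_\pm^\varepsilon$ in place of $u_n^\varepsilon$. The expectations converge to the stated limit, by Lemma 3 and the moment bounds. Values at points more than $2\sqrt h$ apart are independent, so the variances are $O(h^{m/2})=O(\lambda^{-1/6})$. Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along $\lambda_j=j^7$.

Realize the Poisson samples as $\mathcal X_{N(\lambda)}$, where $N$ is an independent unit-rate Poisson process. If $N(\lambda_j)\le n\le N(\lambda_{j+1})$, then $u_n^\varepsilon$ lies between $u_-^\varepsilon$ at intensity $\lambda_{j+1}$ and $u_+^\varepsilon$ at intensity $\lambda_j$. The result follows because $N(\lambda)/\lambda\to1$ and $\lambda_{j+1}/\lambda_j\to1$. ∎

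We return to Proposition 1. Let $\tilde H_x^\varepsilon$ be the counterpart of $H_x^\varepsilon$ for $G^*$, and define
$$A(\varepsilon)=\int_T\big[J(x,\varepsilon)\,\mathrm EH_x^\varepsilon+J(x,-\varepsilon)\,\mathrm E\tilde H_x^\varepsilon\big]d\sigma(x). \tag{8}$$
The moment bounds and dominated convergence make this finite and continuous. It is positive by (5), and $A(0)=A$.

Lemma 1 and normal coordinates give
$$2^{-m}(\varepsilon\wedge\delta)\int_T\Big(\frac{u_n^{r/2}}\delta\wedge1\Big)d\sigma\le V_n(\varepsilon)\le2^m\int_T(u_n^0+v_n^0)\,d\sigma.$$
Parts (i) and (iii) follow from Lemmas 2 and 4.

For (ii), work on the event where Lemma 4 holds on both sides of $T$, for all rational multiples $\varepsilon'\in[0,r/2]$ of $r$, all $M\in\mathbb N\cup\{\infty\}$, and $f\in\{1,J(\cdot,\pm\varepsilon')\}$.

Take such an $\varepsilon'$ with $\varepsilon_n\le\varepsilon'$ eventually. For finite $M$ and large $n$, Lemma 1 shows that $T_n(\varepsilon_n)$ misses two disjoint end pieces of each normal segment. Their lengths are $u_n^{\varepsilon'}\wedge M\delta$ and $v_n^{\varepsilon'}\wedge M\delta$. Letting $n\to\infty$ and then $M\to\infty$ gives
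$$\liminf V_n(\varepsilon_n)/\delta\ge A(\varepsilon')-C|\varepsilon'-\varepsilon|.$$

Next take $\varepsilon'$ with $\varepsilon_n\ge\varepsilon'$ eventually. The missed part of each segment is eventually contained in end pieces of lengths $u_n^{\varepsilon'}$ and $v_n^{\varepsilon'}$. If $\varepsilon=0$, then $\varepsilon'=0$ and this is Lemma 1. If $\varepsilon>0$, it follows from the last part of that lemma, since $\sup_T(u_n^0+v_n^0)\to0$ almost surely [10, Proposition 3 and Lemma 4]. Thus
$$\limsup V_n(\varepsilon_n)/\delta\le A(\varepsilon')+C|\varepsilon'-\varepsilon|.$$
Letting $\varepsilon'\to\varepsilon$ in both bounds completes the proof of Proposition 1. ∎

**Proposition 2.** *Let $G\in\mathcal G_{r'}$ with $r'>r$. If $\varepsilon_n\to0$ is deterministic and $\varepsilon_n/\delta\to\infty$, then $\operatorname{Var}V_n(\varepsilon_n)\asymp\delta/n$.*

*Proof.* Write $\varepsilon=\varepsilon_n$, and put
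$$\Delta=V_{n-1}(\varepsilon)-V_n(\varepsilon)=\mu(T_n(\varepsilon)\setminus T_{n-1}(\varepsilon)),\qquad \phi(z)=\mathrm E(\Delta\mid Z_n=z).$$
The Hoeffding projection and the Efron–Stein inequality give
$$n\operatorname{Var}\phi(Z_n)\le\operatorname{Var}V_n(\varepsilon)\le n\,\mathrm E\Delta^2. \tag{9}$$

*Step 1: empty balls.* Write $y(x,\tau)=x+(r-\tau)\eta(x)$ and $K^2=2rr'/(r'-r)$. For $0\le\tau\le r$,
$$G\cap B(y(x,\tau),r)\subset B(x,K\sqrt\tau)\cap B(T,\tau). \tag{10}$$
Indeed, in coordinates at $x$, a point $g$ of the left side satisfies $2r'g_d\le\|g\|^2\le2(r-\tau)g_d+2r\tau$. This gives $\|g\|^2\le K^2\tau$. Moreover, $g+\tau\eta(x)\in G^*$.

Call an open ball of radius $r$ *empty* if it misses $\mathcal X_{n-1}$. Fix $0<e\le r/3$ with $B(T,3e)\subset[0,1]^d$. Let $\Omega$ be the event that every open ball of radius $e$ in the cube contains one of $Z_1,\dots,Z_{n-1}$. A finite covering gives $\mathrm P(\Omega^c)\le C\exp(-cn)$.

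On $\Omega$, every empty ball meeting $G\cap B(T,e)$ has center $y(x,\tau)$ for some $x\in T$ and $0<\tau<r$. To see this, it suffices to exclude a center $y\in G$, and we argue as in [10, Lemma 3]. If $d(y,T)\ge2e$, move from $y$ towards a point of the ball in $B(T,e)$, stopping when the distance to $T$ first equals $2e$. If $d(y,T)<2e$, move along the inner normal to depth $2e$. In both cases the open ball of radius $e$ around the final point lies in $G\cap[0,1]^d\cap\mathring B(y,r)$, contradicting $\Omega$.

Define, with $\sup\varnothing=0$,
$$\Theta(z)=\sup\{\tau\in(0,r):\ \mathring B(y(x,\tau),r)\text{ is empty for some }x\in T\cap B(z,5K\sqrt\tau)\}.$$
Then, uniformly in $z$ and $t>0$,
$$\mathrm P(\Theta(z)>t)\le C\exp(-cnt^{(d+1)/2}). \tag{11}$$
For the proof we use [10, Lemma 1], which says that $\mathring B(y(x,\tau),r)$ contains $\mathring B(x,\sqrt{r\tau/2})\cap B(T,\tau/2)$. Take a $\frac14\sqrt{rt}$-net $\{x_i\}$ of $T\cap B(z,5K\sqrt{2t})$, of bounded cardinality. If some $\tau\in[t,2t]$ occurs in the definition of $\Theta(z)$, then $\mathcal X_{n-1}$ misses one of the sets
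$$G\cap[0,1]^d\cap B(x_i,\tfrac14\sqrt{rt})\cap B(T,t/2).$$
For $t<r$, each has volume at least $ct^{(d+1)/2}$, by normal coordinates. Summing over dyadic ranges of $\tau$ proves (11).

*Step 2: upper bound.* Suppose that $\Omega$ holds, $Z_n\in G$, and $2\varepsilon\le e$. Let $w=x+(\varepsilon-t)\eta(x)$, with $0<t\le2\varepsilon$, belong to $T_n(\varepsilon)\setminus T_{n-1}(\varepsilon)$. Then $w\in B(G_n,\varepsilon)\setminus B(G_{n-1},\varepsilon)$, which produces two empty balls.

First, $x-t\eta(x)\notin G_{n-1}$. This point therefore lies in an empty ball with center $y(x_1,\tau_1)$, and $t\le\tau_1$ by (10).

Second, $B(w,\varepsilon)$ contains some $g\in G_n\setminus G_{n-1}$. Since $B(w,\varepsilon)\subset B(y(x,t),r)$, we have $\|g-x\|\le K\sqrt t$ and $d(g,T)\le t$. The point $g$ lies in an empty ball with center $y(x_2,\tau_2)$. This ball contains $Z_n$, because $g\in G_n$.

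Let $\tau=\max(\tau_1,\tau_2)$. By (10) and $t\le K\sqrt\tau$, the points $x,x_1,x_2$ all lie within $5K\sqrt\tau$ of $Z_n$. Hence $\tau\le\Theta(Z_n)$, and
$$t\le\Theta(Z_n),\qquad\|x-Z_n\|\le5K\sqrt{\Theta(Z_n)},\qquad d(Z_n,T)\le\Theta(Z_n).$$
Integrating over $(x,t)$ gives
$$\Delta\le C\,\Theta(Z_n)^{(d+1)/2}\,\mathbf 1\{d(Z_n,T)\le\Theta(Z_n)\}.$$
The same argument, including Step 1, applies to $G^*$ when $Z_n\notin G$. Since $Z_n$ is independent of $\Theta$, (11) yields, for $j=1,2$,
$$\mathrm E\Delta^j\le Cn^{-j}\int_{[0,1]^d}\exp\big(-c\,d(z,T)/\delta\big)\,dz+C\exp(-cn)\le C\delta n^{-j}. \tag{12}$$
With (9), this gives the upper bound.

*Step 3: lower bound.* Let $z=x-s\eta(x)$, where $x\in T$ and $0\le s\le\delta$. We show that $\phi(z)\ge c/n$ for large $n$, uniformly in $z$.

Put $y_0=y(x,4\delta)$. By (10), $\mu(G\cap B(y_0,r))\le C/n$, so $\mathring B(y_0,r)$ is empty with probability bounded below. By (11), for a large fixed $M$ the event
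$$\Omega_z=\Omega\cap\{\mathring B(y_0,r)\text{ is empty}\}\cap\{\Theta(z)\le M\delta\}$$
has probability at least some $c_1>0$.

Let $\gamma>0$ be a small constant depending on $M$. For $x'\in T\cap B(x,\gamma h)$ and $t\in[2\delta,3\delta]$, put
$$w=x'+(\varepsilon-t)\eta(x'),\qquad z'=x'-2\delta\eta(x').$$
In coordinates at $x$, we have $\|\bar w\|\le2\gamma h$ and $|w_d-(\varepsilon-t)|\le\gamma^2\delta/r$. Thus
$$\|w-y_0\|\le r-\varepsilon-\delta+C\gamma^2\delta<r-\varepsilon.$$
So $w\notin B(G_{n-1},\varepsilon)$ on $\Omega_z$.

On the same event, every empty ball containing $z'$ also contains $z$. Indeed, let its center be $y=y(x_1,\tau)$. By (10), $\tau\ge2\delta$ and $\|x_1-z\|\le K\sqrt\tau+2\gamma h\le5K\sqrt\tau$. Hence $\tau\le M\delta$. For large $n$ we then have
$$\|z'-y+r\eta(x)\|\le C\sqrt M\,h,\qquad\|z-z'\|\le2\gamma h,\qquad\langle z-z',\eta(x)\rangle\ge\delta/2.$$
Consequently,
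$$\|z-y\|^2-\|z'-y\|^2=\|z-z'\|^2+2\langle z-z',z'-y\rangle\le(4\gamma^2+C\gamma\sqrt M-r)\delta<0.$$

If $Z_n=z$, it follows that $z'\in G_n$, and so $w\in B(G_n,\varepsilon)$. Also $w\in B(R_n,\varepsilon)$ unless $v_{n-1}^0(x')>\varepsilon$, and the probability of this exception tends to 0 uniformly, by Lemma 2.

Given $Z_n=z$, each such $w$ therefore belongs to $T_n(\varepsilon)\setminus T_{n-1}(\varepsilon)$ with probability at least $c_1/2$. These points $w$ fill a volume of at least $ch^m\delta=c/n$, so $\phi(z)\ge c/n$.

The admissible points $z$ fill a volume of at least $c\delta$. Using (12) with $j=1$, we obtain
$$\operatorname{Var}\phi(Z_n)\ge c\delta n^{-2}-C\delta^2n^{-2}.$$
Now (9) completes the proof of Proposition 2. ∎

We can now prove Theorem 1. For a body of type $(k,\pm)$, put $\xi_n=\delta^{1/(2k+1)}$. By (3) and Proposition 1, for each $s>0$,
$$\xi_n^{-2k}\big(L_n(s\xi_n)-L_0\big)\longrightarrow w_ks^{2k}-\frac A{2s} \tag{13}$$
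almost surely and in $L^2$. Moreover, $|W(\varepsilon)|/\varepsilon^{2k}$ lies between two positive constants on $(0,\varepsilon_0]$.

*Proof of (i).* The absolute error is $|W(\varepsilon)|+V_n(\varepsilon)/(2\varepsilon)$. If it tends to 0 along $\varepsilon_n$, then $\varepsilon_n\to0$, and $\varepsilon_n/\delta\to\infty$ by Proposition 1(iii). The error is then asymptotic to
$$|w_k|\varepsilon_n^{2k}+\frac{A\delta}{2\varepsilon_n}.$$
This expression is smallest at $\varepsilon_n=(A\delta/(4k|w_k|))^{1/(2k+1)}$, where it has the stated value. The same reasoning bounds the absolute bias, and hence $\mathcal R_n$, from below. Both upper bounds follow from (13).

*Proof of (ii).* The absolute error is $V_n(\varepsilon)/(2\varepsilon)$, which is $O(\delta)$ at any fixed radius. By Proposition 1(iii), nearly optimal radii stay bounded away from 0. Apply Proposition 1(ii) along convergent subsequences, and at a minimizer of $A(\varepsilon)/(2\varepsilon)$. For deterministic radii the convergence also holds in $L^2$, by Proposition 1(i), and this gives the claim for $\mathcal R_n$.

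*Proof of (iii).* Positive level sets of a distance function are Lebesgue null, so $L_n(\cdot)$ and $\mathrm EL_n(\cdot)$ are continuous. The limit in (13) changes sign. For large $n$, each of these two functions therefore takes the value $L_0$ at a radius of order $\xi_n$. This gives $\mathcal E_n=0$. When $r'>r$, Proposition 2 also gives
$$\mathcal R_n\le C(\delta/n)^{1/2}/\xi_n=o(\xi_n^{2k}).$$

For the converse, let $\varepsilon_n$ be deterministic with risk at most $2\mathcal R_n$. Its bias is $o(\xi_n^{2k})$. This bias is the difference of two positive terms, of orders $\varepsilon_n^{2k}$ and $1\wedge(\delta/\varepsilon_n)$. If $\varepsilon_n/\xi_n$ tended to $0$ or $\infty$ along a subsequence, one term would dominate both the other term and $\xi_n^{2k}$. Hence $\varepsilon_n\asymp\xi_n$, and Proposition 2 gives $\mathcal R_n\ge c(\delta/n)^{1/2}/\xi_n$. This is the stated order. ∎

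### 4.2. Proof of Theorem 2

Let $\mathcal W\subset\mathbb R^\ell$ be the set of vectors $(w_1,\dots,w_\ell)$ of compact bodies, of any size, that satisfy the rolling condition for some radius. Taking unions of distant bodies shows that $\mathcal W$ is closed under addition. A dilation by $\lambda$ multiplies $w_k$ by $\lambda^{m-2k}$ and preserves the type. It is therefore enough to prove the following.

**Proposition 3.** *If $d\ge4$ is even, then $\mathcal W=\mathbb R^\ell$. If $d\ge3$ is odd, then $\mathcal W=\mathbb R^{\ell-1}\times\omega_d\mathbb Z$.*

*Proof.* A ball has all $w_k>0$. We first construct a perforated plate with all $w_k<0$.

From the closed ball of large radius $\rho$ in $\mathbb R^m$, remove at least $c\rho^m$ open balls of radius $d$ whose closures are disjoint and lie in its interior. Call the remaining set $F$, and let $G_0=B(F\times\{0\},1)$. Since $F\times\{0\}$ has reach $d$, a unit ball rolls on both sides of $\partial G_0$.

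The flat faces contribute nothing to $w_k$, and the outer rim contributes $O(\rho^{m-1})$. The rim of each hole is a translate of
$$\{((d-\cos\theta)\nu,\ \sin\theta):\ \nu\in\mathbb R^m,\ \|\nu\|=1,\ |\theta|<\pi/2\}.$$
Its principal curvatures are $1$ and, with multiplicity $m-1$, the value $-\tau$, where $\tau=\cos\theta/(d-\cos\theta)\in(0,1/m]$. For $2\le2k\le m$ this gives
$$S_{2k}=\binom{m-1}{2k-1}\tau^{2k-1}\Big(\frac{m-2k}{2k}\,\tau-1\Big)<0.$$
Each hole thus contributes a fixed negative amount. For large $\rho$, all the coefficients of $G_0$ are negative.

The convex cone generated by $\mathcal W$ is $\mathbb R^\ell$. Otherwise some $a\ne0$ would satisfy $\langle a,w\rangle\ge0$ on $\mathcal W$. Large dilates of the ball would force the first nonzero coordinate of $a$ to be positive, and large dilates of $G_0$ would force it to be negative.

Consequently, finitely many elements of $\mathcal W$ generate $\mathbb R^\ell$ as a cone. Round their coefficients up to positive integers. This shows that every point of $\mathbb R^\ell$ lies within a fixed distance of $\mathcal W$.

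Suppose that $d$ is even. The map taking the radii of $\ell$ disjoint balls to the vector of their union has a nonsingular Vandermonde Jacobian at distinct radii. So $\mathcal W$ has an interior point and, by addition, contains arbitrarily large balls. Adding a sufficiently large ball to $\mathcal W$ covers $\mathbb R^\ell$. Hence $\mathcal W=\mathbb R^\ell$.

Suppose that $d$ is odd. By (2), the last coordinate lies in $\omega_d\mathbb Z$. The value $\omega_d$ is attained by a ball, and $-\omega_d$ by $G_0$ together with some balls. This settles the case $\ell=1$.

For $\ell>1$, let $\mathcal W_0=\{w\in\mathcal W:w_\ell=0\}$. Every point of $\mathbb R^{\ell-1}\times\{0\}$ lies within a fixed distance of $\mathcal W_0$: approximate it in $\mathcal W$, then correct the last coordinate with boundedly many copies of the two bodies just described. Unions of $\ell-1$ balls, corrected in the same way, give $\mathcal W_0$ a relative interior point. As before, $\mathcal W_0=\mathbb R^{\ell-1}\times\{0\}$. Adding copies of the two bodies finishes the proof. ∎

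The plate $G_0$ is a connected body of type $(1,-)$. The bodies obtained for the other types may be disconnected, as the class $\mathcal G_r$ allows.

### 4.3. Proof of Theorem 3

We show that the data cannot exclude a small dent at a positive proportion of the boundary points. Fix a smooth function $0\le\psi\le1$ that equals 1 on $B(0,1)$ and is supported in $B(0,2)$. For $x\in T$ put
$$\Psi(z)=z-\gamma\delta\,\psi\Big(\frac{z-x}h\Big)\eta(x),\qquad G_x=\Psi(G).$$

We use [8, Theorem 4.19]. If $\Psi$, $\Psi^{-1}$, and $D\Psi$ have Lipschitz constants $M_1,M_2,M_3$ on $\mathbb R^d$, and $T$ has reach at least $r'$, then $\Psi(T)$ has reach at least $(M_1/r'+M_3)^{-1}M_2^{-2}$. Here $M_1,M_2=1+O(h)$ and $M_3\le C\gamma$. So for small fixed $\gamma$ and large $n$, we have $G_x\in\mathcal G_r$ for all $x$.

Near $x$, the set $G$ is a subgraph in the direction $\eta(x)$. Hence $G_x\subset G$. For a large fixed $M$ and large $n$, we also have
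$$G\setminus G_x\subset B(x,3h)\cap B(T,\gamma\delta)\subset B\big(x+(r/2-M\delta)\eta(x),\,r/2\big),$$
since points of the middle set have height at least $-C\delta$ in coordinates at $x$. Thus $G_x$ agrees with all the labels whenever $x$ belongs to $\Gamma_n=\{u_n^{r/2}>M\delta\}$. Subtracting the limits of Lemma 4 at levels $M+1$ and $M$, and using (5), gives $\liminf\sigma(\Gamma_n)\ge c$ almost surely.

Let $0\le t<c_2\delta$, where $c_2=\min(\gamma,K^{-2})$. We claim that $G_x$ misses $B(y(x,t),r)$. Otherwise this ball contains $\Psi(g)=g-s\eta(x)$ for some $g\in G$ and $0\le s\le\gamma\delta$.

- If $s>t$, then $g\in\mathring B(x+r'\eta(x),r')$, which is impossible.
- If $s\le t$, then (10) gives $\|g-x\|\le K\sqrt t\le h$. Hence $s=\gamma\delta>t$, a contradiction.

Now let $x\in\Gamma_n$ and $0\le t<\min(c_2\delta,\varepsilon)$. By the claim, $x+(\varepsilon-t)\eta(x)$ lies outside $B(G_x,\varepsilon)$, and so outside every inner estimate at radius $\varepsilon$. Integration gives $\mu(B(T,\varepsilon)\setminus\hat T_n)\ge c(\varepsilon\wedge\delta)$. Since $\hat T_n\subset B(T,\varepsilon)$ and $W\le0$, formula (1) yields
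$$L_0-\frac{\mu(\hat T_n)}{2\varepsilon}\ge|W(\varepsilon)|+c\Big(1\wedge\frac\delta\varepsilon\Big).$$
Minimizing over $\varepsilon\le\varepsilon_0$ proves both assertions. ∎

### 4.4. Proof of Theorem 4

We build a pilot estimator by extrapolating in $\varepsilon$, in the spirit of [5] and [7], and then in $n$. Fix distinct $t_0,\dots,t_\ell\in(0,r/2]$, and put
$$\tilde L_n=\sum_{j=0}^{\ell}L_n(t_j)\prod_{i\ne j}\frac{t_i^2}{t_i^2-t_j^2}.$$
Lagrange interpolation in $\varepsilon^2$ removes $W$ from (3). Proposition 1(ii) therefore gives $\tilde L_n=L_0+(b+o(1))\delta$ almost surely, for a constant $b$. With $\theta=2^{2/(d+1)}$, it follows that
$$\hat L_n=\frac{\theta\tilde L_n-\tilde L_{\lfloor n/2\rfloor}}{\theta-1}=L_0+o(\delta).$$

Enumerate the rationals in $(0,\varepsilon_0]$. Let $\hat\varepsilon_n$ be the first at which the continuous function $|L_n(\cdot)-\hat L_n|$ is within $1/n$ of its infimum. Then
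$$|L_n(\hat\varepsilon_n)-L_0|\le\mathcal E_n+2|\hat L_n-L_0|+1/n=\mathcal E_n+o(\delta).\qquad∎$$
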